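# Gradient Descent with Weight Decay Attains the Optimal Approximation Ratio for Two-Layer Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the weight-decay objective of a two-layer ReLU or leaky ReLU network can be minimized in polynomial time, given $n$ Gaussian inputs in $\mathbb R^d$ and arbitrary labels. For every polynomial sample size $n\ge d$, the best approximation ratio is $\sqrt{n/d}$, up to an arbitrarily small power of $d$. Gradient descent from a random initialization attains this ratio at nearly minimal width and for every regularization strength. For the ReLU, we either tie the neurons in pairs or incur an additive error. The matching lower bound applies to all polynomial-time algorithms, assuming the quantum hardness of worst-case lattice problems. The ratio is a constant when $n=O(d)$, and an arbitrarily small power of $d$ when the labels are noisy.

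## 1. Introduction

Neural networks are trained by running a gradient method on a non-convex objective, usually with weight decay. A large literature explains why such methods can drive the unregularized training error to zero. Much less is known about the regularized objective, whose minimizers must fit the data and also have small weights.

Kim and Pilanci (2024) studied this objective through its approximation ratio. For $n=cd$ Gaussian inputs and arbitrary labels, they proved that a randomized convex relaxation comes within a factor $O(c^2\sqrt{\log n})$ of the global optimum, and they asked whether the logarithm can be removed. They derived the same bound for gradient methods under an unproved hypothesis, namely that training alters only a random minority of the activation patterns. Two basic questions remain. What ratio does gradient descent really achieve, and what is the best ratio available to any efficient algorithm?

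We show that these questions have the same answer. Let $\tau>0$ be arbitrarily small.

- Gradient descent reaches the ratio $d^\tau\sqrt{n/d}$ for all labels and every polynomial $n\ge d$, with no hypothesis on its trajectory. For $n=O(d)$ the ratio is a constant, which removes the logarithm.
- No polynomial-time algorithm reaches the ratio $d^{-\tau}\sqrt{n/d}$, under a standard lattice assumption.
- If the labels are noisy, gradient descent reaches the ratio $d^\tau$, whatever the signal.

Section 2 states the results precisely. Section 3 bounds the gradient from below near the initial directions. Section 4 treats the dynamics and the hard instances, and Section 5 lists what remains open.

### 1.1. Prior and Related Work

**Convex formulations and training complexity:** Bach (2017) studied the infinite-width convex problem and left its tractability open. Pilanci and Ergen (2020) gave an exact convex program of size exponential in the rank of the data. Celentano, Misiakiewicz and Montanari (2021) and Wang and Pilanci (2023) proved that high accuracy is NP-hard on worst-case inputs. Our lower bound is for Gaussian inputs and excludes polynomially large ratios.

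**Memorization with small weights:** Bubeck, Eldan, Lee and Mikulincer (2020) approximately fit bounded labels with $\tilde O(n/d)$ neurons and total weight $\tilde O(\sqrt{n/d})$, in our scaling. They also showed that random labels require this weight. The scale $\sqrt{n/d}$ is thus due to them. Their network comes from a special construction with complex weights rather than from gradient descent.

**Guarantees of local gradient methods:** Kernel analyses (Du et al., 2019; Oymak and Soltanolkotabi, 2020) control the tangent kernel by perturbation from initialization. Montanari and Zhong (2022) bound its least eigenvalue at initialization for nearly minimal width. We use the symmetric initialization of Chizat, Oyallon and Bach (2019). Lyu et al. (2024) showed that weight decay first shrinks a large initialization radially. We use their idea and determine how far the shrinkage continues in high dimension.

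**Hardness from lattices:** Continuous learning with errors (CLWE) was introduced by Bruna, Regev, Song and Tang (2021). It gives hardness of learning periodic neurons (Song, Zadik and Bruna, 2021), agnostic ReLU regression (Diakonikolas, Kane and Ren, 2023) and one-hidden-layer networks (Li, Zadik and Zampetakis, 2024). We borrow the use of periodic labels from this line of work.

Standard tools are collected in Appendix A.

## 2. Main Results

### 2.1. Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $y\in\mathbb R^n\setminus\{0\}$, and let $\beta>0$. Fix $\alpha\in[0,1)$ and put $\sigma(z)=\max(z,\alpha z)$. For $\theta=(u_j,a_j)_{j\le m}$, define

$$
f(\theta)=\sum_{j=1}^m a_j\sigma(Xu_j),\qquad 
\mathcal L(\theta)=\frac12\|f(\theta)-y\|^2+\frac\beta2\|\theta\|^2. \tag{1}
$$

Let $p^*$ be the infimum of $\mathcal L$ over networks of **all** widths. The *total weight* of a network is $W=\sum_j|a_j|\|u_j\|$. We have $W\le\|\theta\|^2/2$, with equality after rescaling each neuron.

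**Assumption on training data:** We write (A1) for the assumption that the entries of $X$ are i.i.d. $\mathcal N(0,1)$ and $d\le n\le d^\kappa$, for a fixed $\kappa$. "With high probability" means with probability tending to one as $d\to\infty$.

**Initialization:** Let $m$ be even and $\nu=\mathcal N(0,I_d/d)$. Draw $g_1,\dots,g_{m/2}$ independently from $\nu$ and put $g_{j+m/2}=g_j$. Given a scale $s>0$, set $u_j(0)=sg_j$. Set $a_j(0)=s$ for $j\le m/2$ and $a_j(0)=-s$ otherwise. The initial output is zero.

**Gradient descent:** With residual $\lambda=y-f(\theta)$, gradient flow is

$$
\dot u_j=a_jX^T(\lambda\circ\xi_j)-\beta u_j,\qquad 
\dot a_j=\langle\lambda,\sigma(Xu_j)\rangle-\beta a_j, \tag{2}
$$

where $(\xi_j)_i\in\partial\sigma(x_i\cdot u_j)$ and $\circ$ is the entrywise product. For discrete time, let $\mathcal L_\delta$ be (1) with $\sigma(z)$ replaced by its average over $[z-\delta,z+\delta]$. Put

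$$\Pi=nm(s+s^{-1})(\beta+\beta^{-1})(\|y\|+\|y\|^{-1}).$$

We say that *gradient descent reaches* a value $B$ if both of the following hold for a sufficiently large constant $C$.

- Every absolutely continuous solution of (2) has $\mathcal L\le B$ at all times $t\ge C\beta^{-1}\log\Pi$.
- With $\delta=\Pi^{-C}$, the iteration $\theta\leftarrow\theta-\delta^2\nabla\mathcal L_\delta(\theta)$ has $\mathcal L\le B$ at all iterates after the first $\operatorname{poly}(\Pi)$.

Running times count arithmetic operations.

### 2.2. Overview of Theoretical Results

Fix $\tau\in(0,1)$. The first result concerns the leaky ReLU.

**Theorem 2.1.** *Assume (A1), $\alpha>0$ and $m\ge d^\tau n/d$. With high probability over $X$ and the $g_j$, simultaneously for all $y$, all $\beta>0$ and all $s^2\ge\|y\|/\sqrt n$, gradient descent reaches*

$$d^\tau\sqrt{n/d}\;p^*.$$

*If $n\le cd$ for a fixed $c$, both occurrences of $d^\tau$ can be replaced by a constant $C(c,\alpha)$.*

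For labels in $[-1,1]$, one may take $s=1$. The width is nearly minimal, since fitting arbitrary labels requires $m(d+1)\ge n$.

For the ReLU there is an extra difficulty: a sample can become inactive at every neuron. We give two results. In a *tied* ReLU network, each neuron $(u_j,a_j)$ is accompanied by the neuron $(-u_j/2,-a_j/2)$. Gradient descent is run on the $m$ free neurons, and (1) is evaluated on all $2m$.

**Theorem 2.2.** *Let $\alpha=0$.*

*(a) All conclusions of Theorem 2.1 hold for the tied network, with $p^*$ the optimum over all ReLU networks, tied or not.*

*(b) Assume (A1) and $m\ge d^\tau n/d$. With high probability, for all $y$, all $\beta>0$ and all $s^2\ge d\|y\|^2/(n\beta)$, gradient descent without tying reaches*

$$d^\tau\left(\sqrt{n/d}\;p^*+\|y_{\le k}\|^2\right),$$

*where $y_{\le k}$ keeps the $k=\lfloor d/\log^2d\rfloor$ entries of largest magnitude. The second term can be omitted if $\|y\|_\infty\le\|y\|\log d/\sqrt n$ and $\beta\ge d^{3/2}\|y\|/n$.*

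Part (a) gives a constant-factor algorithm for exactly the problem of Kim and Pilanci. The next theorem shows that the dependence on $n/d$ cannot be improved.

**Theorem 2.3.** *Fix $\alpha\in[0,1)$ and efficiently computable $n(d)\in[d,d^\kappa]$ and $\beta(d)\in[d^{-\kappa},\sqrt{nd}]$. Suppose a randomized polynomial-time algorithm has the following property for all large $d$. With probability at least $1/2$ over Gaussian $X$, for every $y$, it returns with probability at least $1/2$ a network of any width satisfying*

$$\mathcal L\le d^{-\tau}\sqrt{n/d}\;p^*.$$

*Then the lattice problems GapSVP and SIVP have polynomial-time quantum algorithms with polynomial approximation factors. It suffices that the property hold for labels with $\|y\|^2\asymp n$ and $\|y\|_\infty=O(\sqrt{\log d})$.*

The hard labels are almost noiseless. Noise makes the problem much easier.

**Corollary 2.4.** *In Theorem 2.1 or 2.2(a), suppose the pairs $(x_i,y_i)$ are i.i.d., $y_1$ has bounded sub-Gaussian norm, and $\mathbb E\operatorname{Var}(y_1\mid x_1)$ is bounded away from zero. With high probability, gradient descent reaches $d^\tau p^*$ for every $\beta>0$.*

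### 2.3. Notations for Proof

The constants $C,c'>0$ may change from line to line and depend on the fixed parameters. The notation $\tilde O$ hides powers of $\log d$, and $d$ is always large. Set

$$k=\lfloor d/\log^2d\rfloor,\qquad \eta=d^{-\tau/2000}.$$

We write $\lambda_{>j}$ for $\lambda$ with its $j$ entries of largest magnitude set to zero. A unit vector $\mu$ is *flat* if $\|\mu\|_\infty\le\log^2d/\sqrt d$.

Put $\sigma'(0)=1$. A vector $\xi\in[\alpha,1]^n$ is *admissible at $u$* if $\xi_i=\sigma'(x_i\cdot u)$ whenever $|x_i\cdot u|>1/n$. The smallest gradient of a neuron near $g$ is

$$\Gamma_\varepsilon(\lambda,g)=\inf\left\{\|X^T(\lambda\circ\xi)\|:\ \|u-g\|\le\varepsilon,\ \xi\text{ admissible at }u\right\}.$$

### 2.4. Overall Proof Strategy

Weight decay shrinks the parameters by the factor $e^{-\beta t}$. To keep fitting the labels, the neurons must turn away from their initial directions. When the squared norm has fallen to $R$, they have turned by an angle of at most about $\sqrt{n/d}\,W/R$, where $W$ is the total weight of an optimal network. To reach $R\approx\sqrt{n/d}\,W$, we must therefore follow the trajectory through a nearly constant angle.

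For $n\gg d$, the usual perturbation bounds on the tangent kernel fail at this distance, because they lose powers of $n/d$. We instead fix a residual and show that the points where its gradient is small stay away from a typical direction. We split $\sigma'$ into a rough part and a smooth part. The rough part is stable near a typical direction. The smooth part produces a small gradient only on a set of exponentially small measure. This set is essentially described by polynomials of moderate degree, so its neighborhood is small as well.

## 3. Guarantees for the Gradient Near Initialization

The proofs for this section are in Appendix B. On the event of Lemma A.1, every $\xi\in[\alpha,1]^n$ satisfies

$$\|X^T(\lambda\circ\xi)\|\ge0.9\alpha\sqrt d\,\|\lambda\|-4\sqrt n\,\|\lambda_{>k}\|. \tag{3}$$

For $\alpha>0$, this handles residuals concentrated on a few samples. The main work concerns residuals that are spread out.

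### 3.1. Warmup: Proportional Sample Size

When $n=O(d)$, a perturbation argument is enough.

**Proposition 3.1.** *Assume (A1), $\alpha>0$ and $n\le cd$. There are constants $\gamma,\varepsilon,p_0\in(0,1)$ such that, with high probability, every $\lambda$ satisfies*

$$\nu\{g:\Gamma_\varepsilon(\lambda,g)\ge\gamma\sqrt d\,\|\lambda\|\}\ge p_0.$$

### 3.2. The Rough Part of the Gradient

We now assume only (A1). Fix an integer $b$ with $\eta^b\le d^{-20\kappa}$. Choose a smooth $K$ supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le b$. Define

$$h_\rho(z)=\int\sigma'(z-\rho t)K(t)\,dt,\qquad r_\rho=\sigma'-h_\rho.$$

Then $|h_\rho^{(j)}|\le C\rho^{-j}$ for $j\le b$. The function $r_\rho$ is bounded, supported in $[-\rho,\rho]$, and $C/\rho$-Lipschitz on each side of zero. For flat $\mu$, put

$$H_\rho(u)=\sum_i\mu_ih_\rho(x_i\cdot u)x_i,\qquad G_\rho(u)=\sum_i\mu_ir_\rho(x_i\cdot u)x_i.$$

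Call $g$ *regular* for $\mu$ if it has the following two properties.

- **(R1)** $\|Xg\|_\infty\le\log d$, $\|g\|_\infty\le\log d/\sqrt d$, and $\|G_{\eta^{10}}(g)\|\le\eta^2\sqrt d$.
- **(R2)** For $\rho\in\{\eta,\eta^{10}\}$, all $u$ with $\|u-g\|\le\eta^{100}$, and all $\xi$ admissible at $u$,
$$\|X^T(\mu\circ\xi)-H_\rho(u)-G_\rho(g)\|\le\eta^2\sqrt d.$$

**Lemma 3.2.** *With high probability, for every flat $\mu$, the points that are not regular have $\nu$-measure $O(\eta^5)$.*

The proof uses Maurey's empirical method, in the spirit of Rudelson and Vershynin (2008).

### 3.3. The Smooth Part of the Gradient

The field $H_\rho$ can be very large when $\mu$ is adapted to $X$. To cancel its large components, we take alternating sums over small random cubes. This is a form of the decoupling argument for anti-concentration (Costello, Tao and Vu, 2006).

**Lemma 3.3.** *Work on the events of Lemmas A.1 and 3.2. Let $\mu$ be flat and vanish on a set $S_0$ with $|S_0|\le k$. Let $P$ project onto the orthogonal complement of $\{x_i:i\in S_0\}$. Then*

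$$\mathcal A=\{u:\|PH_{\eta^{10}}(u)\|\le\eta^{3/2}\sqrt d\}\quad\text{satisfies}\quad\nu(\mathcal A)\le e^{-\eta^{201}d}.$$

A set of small measure can still pass close to every point. The next lemma limits this for sets of low degree. It is related to tube bounds for real varieties (Lotz, 2015).

**Lemma 3.4.** *Let $\varepsilon=\eta^{500}$, and let $q\ge0$ be a polynomial on $\mathbb R^d$ of degree at most $D=\varepsilon^{-1/8}$. Let $\mathcal E$ be the set of $g$ with $\|g\|_\infty\le\log d/\sqrt d$ and $\operatorname{dist}(g,\{q\le1\})\le\varepsilon$. Then*

$$\nu(\mathcal E)\le e^{\sqrt\varepsilon\,d\log^3d}\,\nu\{u:\operatorname{dist}(u,\{q\le2\})\le n^{-3}\}+e^{-\sqrt\varepsilon\,d}.$$

The three lemmas give the analogue of the warmup.

**Proposition 3.5.** *Let $\varepsilon=\eta^{500}$. With high probability, every $\lambda$ satisfies*

$$\nu\left\{g:\Gamma_\varepsilon(\lambda,g)\ge\eta^2\sqrt d\left(\|\lambda_{>k}\|-n^{-3}\|\lambda\|\right)\right\}\ge\tfrac12.$$

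### 3.4. From One Neuron to the Network

For $\gamma\in(0,1)$, define

$$
N(\lambda)=\begin{cases}
\gamma\sqrt d\left(\|\lambda_{>k}\|+\sqrt{d/n}\,\|\lambda\|\right),&\alpha>0,\\
\gamma\sqrt d\left(\|\lambda_{>k}\|-n^{-2}\|\lambda\|\right)_+,&\alpha=0.
\end{cases}
$$

**Proposition 3.6.** *Let $m\ge d^\tau n/d$, $\gamma=c'\eta^2$ and $\varepsilon=\eta^{500}$. With high probability, for every $\lambda$, at least $m/2$ indices $j$ satisfy $\Gamma_{\varepsilon/2}(\lambda,g_j)\ge N(\lambda)$. If $\alpha>0$ and $n\le cd$, this holds with constant $\gamma,\varepsilon$ whenever $m$ exceeds a constant.*

## 4. Extension to the Regularized Problem

The proofs for this section are in Appendix C.

### 4.1. How Far Weight Decay Shrinks the Network

Put $\varepsilon_0=\varepsilon/400$ and $\gamma_0=\gamma d/\sqrt n$. When $\alpha>0$, we have $N(\lambda)\ge\gamma_0\|\lambda\|$.

**Proposition 4.1.** *Assume the conclusions of Lemma A.1 and Proposition 3.6, and $\sum_j\|g_j\|^2\le2m$. Suppose $A,E\ge0$ satisfy*

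$$\langle\lambda,y\rangle\le A\,N(\lambda)+E\|\lambda\|\quad\text{for all }\lambda. \tag{4}$$

*Suppose also that either*

*(i) $\alpha>0$ and $ms^2\ge8\|y\|/(\gamma_0\varepsilon_0)$, or*

*(ii) $ms^2\ge8\|y\|^2/(\beta\varepsilon_0^2)$.*

*Then gradient descent reaches $3(\beta A/\varepsilon_0+E^2/\varepsilon_0^2)$.*

The value reached does not depend on the initial scale.

### 4.2. Labels with Large and Small Optima

The reduction needs two kinds of labels whose optima are far apart. Noisy labels are expensive, by the Rademacher argument of Bubeck et al. (2020).

**Lemma 4.2.** *Assume (A1) and the label assumptions of Corollary 2.4. With high probability, for all $\beta>0$,*

$$p^*\ge c'\min\left\{n,\ \beta\sqrt{n/d}/\log d\right\}.$$

Periodic labels are cheap, provided that we make them homogeneous, since our networks have no biases. The proof uses the Radon transform, as in Ongie et al. (2020). Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

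**Lemma 4.3.** *Let $q$ be a fixed odd integer, let $\Omega\ge1$, and put $\Phi(v)=\cos(\Omega v_q)\prod_{i=1}^q\chi(v_i)$. On any finite set of points $(z_0,z)\in\mathbb R\times\mathbb R^q$ with $z_0\ne0$, the function $|z_0|\Phi(z/z_0)$ agrees with a network of total weight $O(\Omega^2)$.*

### 4.3. Proof of the Main Results

Any network supplies an instance of (4), with $A$ proportional to its total weight and $E$ given by its training error. Applying Proposition 4.1 to a nearly optimal network proves the upper bounds. For the lower bound, we convert CLWE samples into Gaussian inputs whose labels are either pure noise or the function of Lemma 4.3. An algorithm with too good a ratio distinguishes the two cases. Appendix D gives the details.

## 5. Conclusion

On Gaussian inputs, gradient descent is essentially as good an approximation algorithm for the weight-decay objective as any polynomial-time method, assuming that lattice problems are hard.

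The results have three limitations. They are asymptotic, and the factor $d^\tau$ remains when $n/d$ is unbounded. They require a symmetric initialization whose scale is not too small. Finally, for untied ReLU networks with small $\beta$, we do not know whether the additive term in Theorem 2.2(b) is necessary.

## A. Useful Lemmas

Write $X_S$ for the submatrix with rows in $S$.

**Lemma A.1.** *Under (A1), the following hold with high probability.*

1. *$\|X\|\le3\sqrt n$, and the cosine between distinct rows has magnitude at most $\log d/\sqrt d$.*
2. *For $|S|\le k+1$, the singular values of $X_S$ lie in $[0.9\sqrt d,1.1\sqrt d]$. If $n\le cd$, this holds with $k'=\lfloor c'd\rfloor$ in place of $k$.*
3. *If $1/2\le\|u\|\le2$, at most $d\log^2d$ indices satisfy $|x_i\cdot u|\le2/n$.*

*Proof.* Part 1 is standard. The singular values of $X_S$ are within $\sqrt{|S|}+t$ of $\sqrt d$ except with probability $2e^{-t^2/2}$, so a union bound gives part 2. For part 3, take an $n^{-2}$-net of the shell, of size $e^{O(d\log d)}$. At a net point, the probability that $L$ indices satisfy $|x_i\cdot u|\le3/n$ is at most $C^L/L!$. Take $L=\lceil d\log^2d\rceil$ and a union bound. ∎

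Part 2 has two consequences. Splitting $I$ into blocks gives $\|X_I\|=\tilde O(\sqrt d)$ whenever $|I|=\tilde O(d)$. Also,

$$\#\{i:|x_i\cdot v|>t\}\le2d\|v\|^2/t^2\quad\text{whenever the right side is at most }k. \tag{5}$$

**Lemma A.2** (Gaussian concentration; Ledoux, 2001). *Under $\mathcal N(0,I/d)$ in any dimension, two sets at distance at least $t$ have probabilities whose product is at most $e^{-t^2d/4}$.*

**Lemma A.3.** *Let $Z$ be a centered Gaussian vector of dimension at most four, with covariance eigenvalues in $[1/10,10]$. Let $\phi$ be a bounded function of the coordinates other than $Z_1$. Let $\Psi$ be a polynomial of degree at most two with bounded coefficients. For $\rho\le\eta$,*

$$\left|\mathbb E[r_\rho(Z_1)\,\phi(Z)\,\Psi(Z)]\right|\le Cn^{-20}.$$

*Proof.* As distributions, $r_1'=(1-\alpha)(\delta_0-K)$. Integration by parts and scaling give $\int z^jr_\rho(z)\,dz=0$ for $j<b$. Expand the product of $\Psi$ and the Gaussian density in $z_1$ about zero. Terms of degree below $b$ integrate to zero. On $|z_1|\le\rho$, the remainder is $O(\rho^be^{-c'\|z\|^2})$. ∎

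**Lemma A.4** (Bruna et al., 2021, rescaled to standard Gaussian inputs). *Fix $B>0$. Let $w$ be a uniform unit vector in $\mathbb R^\ell$, and consider independent samples $(z,\phi)$ with $z\sim\mathcal N(0,I_\ell)$. In the planted case,*

$$\phi=\sqrt\ell\,w\cdot z+e\pmod 1,\qquad e\sim\mathcal N(0,\ell^{-2B}).$$

*In the null case, $\phi$ is uniform and independent of $z$. A polynomial-time test with non-negligible advantage yields polynomial-time quantum algorithms for GapSVP and SIVP with polynomial approximation factors.*

## B. Proofs in Section 3

We work on the event of Lemma A.1.

### Proof of Proposition 3.1

Let $\|\lambda\|=1$ and $\mu=\lambda_{>k'}$, so $\|\mu\|_\infty\le1/\sqrt{k'}$. Inequality (3), with $k'$ in place of $k$, settles the case $\|\mu\|\le\alpha/(10\sqrt c)$.

Otherwise, let $P$ project onto the orthogonal complement of the $k'$ removed rows, and put $Y(g)=\|PX^T(\mu\circ\sigma'(Xg))\|$. Let $\varrho_{ij}$ be the cosine between $x_i$ and $x_j$. The matrix $\Sigma=\mathbb E[\sigma'(Xg)\sigma'(Xg)^T]$ has entries

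$$\Sigma_{ij}=\frac{(1+\alpha)^2}4+\frac{(1-\alpha)^2}{2\pi}\arcsin\varrho_{ij}.$$

The Schur product theorem gives $\Sigma\succeq c'(\varrho_{ij}^3)_{ij}$, and Gershgorin's theorem gives $(\varrho_{ij}^3)_{ij}\succeq I/2$. Lemma A.1(2) gives $\|Px_i\|\ge0.9\sqrt d$ on the support of $\mu$. Hence

$$\mathbb EY^2\ge\lambda_{\min}(\Sigma)\sum_i\mu_i^2\|Px_i\|^2\ge c'd.$$

Since $Y\le3\sqrt{cd}$, there are constants $\gamma,p_0$ such that $Y\ge2\gamma\sqrt d$ with probability at least $2p_0$.

By Markov's inequality, $\sum_i\mu_i^2\mathbf 1\{|x_i\cdot g|\le2\sqrt\varepsilon\}\le C\sqrt\varepsilon$ except with probability $p_0$. Let $\|u-g\|\le\varepsilon$ and let $\xi$ be admissible at $u$. If $\xi_i\ne\sigma'(x_i\cdot g)$, then either $|x_i\cdot g|\le2\sqrt\varepsilon$ or $|x_i\cdot(u-g)|>\sqrt\varepsilon$. The latter occurs for at most $9\varepsilon n$ indices. Therefore

$$\|X^T(\mu\circ(\xi-\sigma'(Xg)))\|\le C\varepsilon^{1/4}\sqrt d.$$

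Choose $\varepsilon$ so that this is at most $\gamma\sqrt d$, and use $PX^T(\lambda\circ\xi)=PX^T(\mu\circ\xi)$. ∎

### Proof of Lemma 3.2

In the expansion of $\mathbb E\|G_\rho(g)\|^2$, the diagonal terms sum to $O(\rho d)$. The other terms are negligible by Lemma A.3. Markov's inequality and Gaussian tails show that (R1) fails with probability $O(\eta^6)$. For (R2), fix $\rho$ and write $r=r_\rho$.

**Step 1: an event for the data.** Let $\mathcal V$ be an $n^{-3}$-net of the ball of radius two. Let $\mathcal F$ consist of the functions

$$x\mapsto(w\cdot x)\,[r(u\cdot x)-r(g\cdot x)]\,\mathbf 1\left\{\tfrac{\sqrt d}2\le\|x\|\le2\sqrt d,\ |w\cdot x|\le\log^2d,\ |(u-g)\cdot x|\le\eta^{50}\right\}$$

with $g,u,w\in\mathcal V$. These are bounded by $C\log^2d$, and $\log|\mathcal F|=O(d\log d)$.

Let $x$ denote a fresh standard Gaussian vector. With high probability, for every $M\ge1$, every average $F'$ of $M$ members of $\mathcal F$, and every dyadic $t\in[1/n,1]$,

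$$\mathbb P_x(|F'(x)|\ge t/2)\le\frac1n\quad\Longrightarrow\quad\#\{i:|F'(x_i)|\ge t/2\}\le Md\log^2d. \tag{6}$$

Indeed, each instance fails with probability at most $1/\lceil Md\log^2d\rceil!$, which permits a union bound. This event does not depend on $\mu$.

**Step 2: witnesses of failure.** Fix a flat $\mu$. Outside a set of measure $O(\eta^{10})$,

$$0.9\le\|g\|\le1.1,\qquad\sum_i\mu_i^2\mathbf 1\{|x_i\cdot g|\le3\eta^{50}\}\le\eta^{40}. \tag{7}$$

Let $\mathcal B$ be the set where (7) holds and (R2) fails for $\rho$. Suppose, for contradiction, that $\nu(\mathcal B)\ge\eta^5$. For $g\in\mathcal B$ there are $u$, $\xi$ and a unit vector $w$ such that

$$\sum_i\mu_i(w\cdot x_i)e_i>\eta^2\sqrt d,\qquad e_i=\xi_i-h_\rho(x_i\cdot u)-r(x_i\cdot g).$$

Round $(g,u,w)$ to $(\tilde g,\tilde u,\tilde w)\in\mathcal V^3$, and let $f_g\in\mathcal F$ be the corresponding function. Taking the first available triple in a fixed order makes this choice measurable. Put $\tilde e_i=r(x_i\cdot\tilde u)-r(x_i\cdot\tilde g)$.

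Let $I$ contain the indices where $|x_i\cdot u|\le2/n$, or $|x_i\cdot g|\le2/n$, or the indicator in $f_g$ vanishes. Lemma A.1(3) and (5) give $|I|=\tilde O(d)$. Outside $I$, rounding changes no sign, so $|f_g(x_i)-(w\cdot x_i)e_i|\le n^{-2}$.

Both $e_i$ and $\tilde e_i$ are bounded. They are $O(\eta^{40})$ unless $|x_i\cdot g|\le3\eta^{50}$ or $|x_i\cdot(u-g)|>\eta^{50}$. By (5), the latter holds for at most $2\eta^{100}d$ indices. Flatness and (7) thus give $\|\mu\circ e\|+\|\mu\circ\tilde e\|=O(\eta^{20})$. Since $\|X_I\|=\tilde O(\sqrt d)$, the indices in $I$ contribute $\tilde O(\eta^{20}\sqrt d)$ both before and after rounding. Hence $\sum_i\mu_if_g(x_i)\ge\eta^2\sqrt d/2$.

Define $F=\mathbb E[f_g\mid g\in\mathcal B]$. By Cauchy–Schwarz,

$$\sum_iF(x_i)^2\ge\eta^4d/4. \tag{8}$$

**Step 3: two moment bounds.** For every $x$, separating the event $|g\cdot x|\le3\eta^{50}$ gives

$$\mathbb E[f_g(x)^2\mid\mathcal B]\le C\log^4d\,\left(\eta^{50}/\nu(\mathcal B)+\eta^{80}\right)\le v:=\eta^{44}.$$

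In particular $|F|\le\sqrt v$. We also claim that $\mathbb E_xF(x)^2\le n^{-10}$.

Write this quantity as the average of $\mathbb E_xf_g(x)f_{g'}(x)$ over independent $g,g'$ conditioned on $\mathcal B$. We have $|g\cdot g'|\le0.1$ except with probability $C\eta^{-10}e^{-c'd}$. Removing the indicators changes the expectation by less than any inverse polynomial. What remains is a sum of four terms of the form

$$\pm\mathbb E_x[(w\cdot x)(w'\cdot x)\,r(a\cdot x)\,r(a'\cdot x)],$$

where $(a\cdot x,a'\cdot x)$ satisfies the covariance condition of Lemma A.3. Conditional on this pair, the expectation of $(w\cdot x)(w'\cdot x)$ is a quadratic polynomial with bounded coefficients. Lemma A.3 proves the claim.

**Step 4: sampling.** For dyadic $t\in[1/n,1]$, let $F'$ be the average of $M=\lceil(v/t^2+1/t)\log^4d\rceil$ independent copies of $f_g$, with $g$ conditioned on $\mathcal B$. For each $x$, Bernstein's inequality gives

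$$\mathbb P(|F'(x)-F(x)|>t/4)\le2e^{-c'\log^2d}.$$

Some realization therefore has $|F'-F|\le t/4$ at every $x_i$, and also outside a set of Gaussian measure $1/(2n)$. By Step 3 and Markov's inequality, it satisfies the hypothesis of (6). Thus at most $Md\log^2d$ samples have $|F(x_i)|\ge t$. Summing over dyadic levels,

$$\sum_iF(x_i)^2\le\frac4n+\sum_{t\le\sqrt v}\tilde O(d)(v+t)=\tilde O(\eta^{22}d).$$

This contradicts (8). ∎

### Proof of Lemma 3.3

Let $z_0$ and $z_l^0,z_l^1$, for $1\le l\le b$, be independent with law $\nu$. For $\omega\in\{0,1\}^b$, set

$$g_\omega=\sqrt{1-b\eta^4}\,z_0+\eta^2\sum_{l=1}^bz_l^{\omega_l},\qquad Y=\Big\|P\sum_\omega(-1)^{|\omega|}G_\eta(g_\omega)\Big\|.$$

Each $g_\omega$ has law $\nu$. We use repeatedly that a mixed difference of $h_\eta$ with increments $t_1,\dots,t_b$ has magnitude at most

$$C\eta^{-b}\prod_l|t_l|. \tag{9}$$

**Step 1: $Y$ is often large.** Put $\psi_i=\sum_\omega(-1)^{|\omega|}r_\eta(x_i\cdot g_\omega)$. With constant probability, $x_i\cdot z_l^1\in[1,2]$ and $x_i\cdot z_l^0\in[-1,0]$ for all $l$. In that case there is a bounded interval of values of $x_i\cdot z_0$, of length at least $\eta^2$, for which exactly one $x_i\cdot g_\omega$ is positive. The alternating sum of $\sigma'$ then has magnitude $1-\alpha$, while that of $h_\eta$ is $O(\eta^b)$. Thus $\mathbb E\psi_i^2\ge c'\eta^2$.

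Lemma A.3 gives $\mathbb E\psi_i\psi_j=O(n^{-20})$ for $i\ne j$. Also $\|Px_i\|\ge0.9\sqrt d$ for $i\notin S_0$. Hence $\mathbb EY^2\ge c'\eta^2d$.

In the expansion of $\mathbb E\|G_\eta(g)\|^4$, terms with an index that occurs exactly once are negligible by Lemma A.3. The others sum to $O(d^2)$. Thus $\mathbb EY^4\le Cd^2$, and the Paley–Zygmund inequality yields

$$\mathbb P(Y\ge c'\eta\sqrt d)\ge c'\eta^4. \tag{10}$$

**Step 2: a nearby cube in $\mathcal A$.** Suppose $\nu(\mathcal A)>e^{-\eta^{201}d}$. Applying Cauchy–Schwarz once for each $l$ gives

$$\mathbb P(g_\omega\in\mathcal A\text{ for all }\omega)\ge\nu(\mathcal A)^{2^b}.$$

By Lemma A.2, except with probability $e^{-\eta^{200}d/8}$, the tuple $(z_0,z_l^0,z_l^1)$ is within $\eta^{100}$ of a tuple whose vertices $u_\omega$ all lie in $\mathcal A$. Then $\|u_\omega-g_\omega\|\le\eta^{100}$.

Except with probability $O(\eta^5)$, all $g_\omega$ are regular and all entries of $Xz_l^0$ and $Xz_l^1$ have magnitude at most $\log d$. By (10), we can fix a tuple with all these properties and with $Y\ge c'\eta\sqrt d$.

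Apply (R2) with $\xi=\sigma'(Xu_\omega)$ at both scales, and then (R1). This gives

$$\|H_\eta(u_\omega)+G_\eta(g_\omega)-H_{\eta^{10}}(u_\omega)\|\le3\eta^2\sqrt d.$$

Since $u_\omega\in\mathcal A$, it follows that

$$Y\le\Big\|\sum_\omega(-1)^{|\omega|}H_\eta(u_\omega)\Big\|+C\eta^{3/2}\sqrt d.$$

By (5), for all but $O(\eta^{200}d)$ samples, every increment of the cube $(x_i\cdot u_\omega)_\omega$ is $O(\eta^2\log d)$. For these samples, (9) is at most $n^{-10}$. The other samples contribute $\tilde O(\eta^{100}\sqrt d)$, by flatness and Lemma A.1(2). Thus $Y\le C\eta^{3/2}\sqrt d$, a contradiction. ∎

### Proof of Lemma 3.4

Rescale space by $\sqrt d$, so that $\nu$ has the standard Gaussian density $\varphi$. Put $t=\varepsilon\sqrt d$ and $v=t^2\nabla q/2$.

For $g\in\mathcal E$, the minimum of $\|u-g\|^2+t^2q(u)$ is at most $2t^2$. A minimizer satisfies $g=u+v(u)$ and belongs to

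$$U=\{u:q(u)\le2,\ \|v(u)\|\le2t,\ \|u+v(u)\|_\infty\le\log d\}.$$

On $U$ we have $\varphi(u+v)\le e^{3\varepsilon d\log d}\varphi(u)$. The area formula and the expansion of $\det(I+\nabla v)$ into principal minors give

$$\nu(\mathcal E)\le e^{3\varepsilon d\log d}\sum_{J\subseteq[d]}\int_U|\det(\nabla v)_{JJ}|\,\varphi(u)\,du.$$

Fix $J$ of size $j$, and fix the coordinates outside $J$. By Bézout's theorem, each value of the map $u_J\mapsto v_J$ has at most $D^j$ nondegenerate preimages. On $U$ its values lie in a ball of radius $2t$, of volume at most $(9t/\sqrt j)^j$. Let $\pi_J$ be the Gaussian measure of the projection of $U$ onto the coordinates outside $J$. A second use of the area formula gives

$$\nu(\mathcal E)\le e^{3\varepsilon d\log d}\sum_J\left(9D\varepsilon\sqrt{d/j}\right)^j\pi_J,$$

where the coefficient is one for $j=0$.

For $j>\sqrt\varepsilon\,d$, the sets of size $j$ contribute at most $(25D\varepsilon(d/j)^{3/2})^j\le(25\varepsilon^{1/8})^j$ to the sum. Their total, including the prefactor, is at most $e^{-\sqrt\varepsilon d}$.

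For $j\le\sqrt\varepsilon\,d$ and $u\in U$, we have $\|u_J\|\le\sqrt j\log d+2t$. The cube of side $n^{-3}$ about $u_J$ therefore has Gaussian measure at least $e^{-C\sqrt\varepsilon d\log^2d}$. By Fubini's theorem, $\pi_J$ is at most $e^{C\sqrt\varepsilon d\log^2d}$ times the measure of the neighborhood in the statement. The coefficients of these $J$ sum to $e^{O(\sqrt\varepsilon d\log d)}$, which completes the proof. ∎

### Proof of Proposition 3.5

If none of $\lambda_{>0},\dots,\lambda_{>k-1}$ is a nonzero multiple of a flat vector, then $\|\lambda_{>k}\|^2\le(1-\log^4d/d)^k\|\lambda\|^2$, and the claim is trivial. Otherwise, scale $\lambda$ so that $\mu=\lambda_{>j}$ is flat for some $j<k$. Then $\|\lambda_{>k}\|\le1$. Let $S_0$ be the removed indices, take $P$ and $\mathcal A$ from Lemma 3.3, and write $H=H_{\eta^{10}}$.

By Jackson's theorem, there is a polynomial $\psi$ of degree $D_1=\lceil\eta^{-20}\rceil$ such that

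$$|\psi-h_{\eta^{10}}|\le C(\eta^{10}\log d)^b\le n^{-2}\quad\text{on }[-4\log d,4\log d].$$

For $|S|\le2\varepsilon^2d$, define

$$Q_S(u)=P\sum_{i\notin S}\mu_i\psi(x_i\cdot u)x_i,\qquad 
q_S(u)=\frac{\|Q_S(u)\|^2}{32\eta^4d}+\frac1{2n}\sum_{i\notin S}\left(\frac{x_i\cdot u}{2\log d}\right)^{2D_1}.$$

If $|x_i\cdot u|\le4\log d$ for all $i\notin S$, flatness gives

$$\|Q_S(u)-PH(u)\|\le3n^{-3/2}+\tilde O(\varepsilon\sqrt d)\le\eta^2\sqrt d. \tag{11}$$

Suppose $q_S(u)\le2$. Then (11) applies, so $\|PH(u)\|\le9\eta^2\sqrt d$. Since $H$ is $n^2$-Lipschitz, the $n^{-3}$-neighborhood of $\{q_S\le2\}$ lies in $\mathcal A$.

Now let $g$ be regular with $\Gamma_\varepsilon(\lambda,g)<\eta^2\sqrt d$, witnessed by $u$ and $\xi$. We have $PX^T(\lambda\circ\xi)=PX^T(\mu\circ\xi)$, so regularity gives $\|PH(u)\|\le3\eta^2\sqrt d$. By (5), the set $S=\{i:|x_i\cdot(u-g)|>1\}$ has size at most $2\varepsilon^2d$. By (R1) and (11), $q_S(u)\le1$.

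Sum Lemma 3.4 over $S$ and use Lemma 3.3. The measure of such $g$ is at most

$$(n+1)^{2\varepsilon^2d}\left(e^{\eta^{250}d\log^3d-\eta^{201}d}+e^{-\eta^{250}d}\right)=o(1).$$

The points that are not regular also have measure $o(1)$. Both bounds are uniform in $\lambda$. ∎

### Proof of Proposition 3.6

Fix a unit vector $\lambda$. Proposition 3.5, or Proposition 3.1 in the proportional case, supplies a set of constant measure on which $\Gamma_\varepsilon$ is bounded below. The same bound holds for $\Gamma_{\varepsilon/2}$ within distance $\varepsilon/2$ of that set. By Lemma A.2, it fails on a set of measure at most $Ce^{-\varepsilon^2d/16}$. The probability that it fails for more than half of the $g_j$ is at most

$$2^{m/2}\left(Ce^{-\varepsilon^2d/16}\right)^{m/4}\le e^{-\varepsilon^2md/100}.$$

The function $\Gamma_{\varepsilon/2}$ is $3\sqrt n$-Lipschitz in $\lambda$. In the proportional case, a union bound over a net of small constant mesh finishes the proof, after reducing $\gamma$.

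In general, take an $n^{-4}$-net, of size $e^{O(n\log n)}$. The union bound succeeds because $\varepsilon^2md\ge d^{\tau/2}n$. Since $\|\lambda_{>k}\|$ is $1$-Lipschitz, for every $\lambda$ at least half of the indices satisfy

$$\Gamma_{\varepsilon/2}(\lambda,g_j)\ge\eta^2\sqrt d\left(\|\lambda_{>k}\|-n^{-2}\|\lambda\|\right).$$

This proves the case $\alpha=0$. For $\alpha>0$, use this bound if $\|\lambda_{>k}\|\ge0.1\alpha\sqrt{d/n}\,\|\lambda\|$, and use (3) otherwise. ∎

## C. Proofs in Section 4

### Proof of Proposition 4.1

Put

$$R_0=ms^2,\qquad R(t)=R_0e^{-2\beta t},\qquad R_*=\frac A{\varepsilon_0}+\frac{E^2}{\beta\varepsilon_0^2}.$$

Inequality (4) also holds for the pair $(\|y\|/\gamma_0,0)$ in case (i), and for $(0,\|y\|)$ in case (ii). Switching to that pair if it reduces $R_*$, we may assume $R_*\le R_0/8$. Define $T$ by $R(T)=R_*$, so $T>1/\beta$. Taking $\lambda=y$ in (4) gives $\|y\|\le2\sqrt d\,A+E$. Hence $R_*\ge\Pi^{-C}$ and $T\le C\beta^{-1}\log\Pi$.

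**Step 1: a differential inequality.** Write (2) as $\dot\theta=V-\beta\theta$, and set

$$w=\frac{\|V\|}{\sqrt R},\qquad z=\frac{\|\lambda\|^2}{2R}.$$

Then $\|e^{\beta t}\theta(t)-\theta(0)\|\le\sqrt{R_0}\int_0^tw$. We work on the maximal initial subinterval of $[0,T]$ on which $\int_0^tw\le\varepsilon/4=100\varepsilon_0$, and show that it is all of $[0,T]$.

On this interval, at most $m/4$ of the rescaled neurons $e^{\beta t}(u_j,a_j)/s$ are farther than $\varepsilon/2$ from their initial values. Proposition 3.6 thus leaves at least $m/4$ neurons with $|a_j|\ge se^{-\beta t}/2$ and $\|X^T(\lambda\circ\xi_j)\|\ge N(\lambda)$. Therefore

$$w\ge N(\lambda)/4. \tag{12}$$

The chain rule holds almost everywhere for any choice of subgradients, because $x_i\cdot\dot u_j=0$ almost everywhere on $\{x_i\cdot u_j=0\}$. In particular, $\mathcal L$ is nonincreasing. Homogeneity gives $\langle V,\theta\rangle=2\langle\lambda,f\rangle$, so

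$$\dot z=-w^2-2\beta z+\frac{2\beta}R\langle\lambda,y\rangle.$$

By (4) and (12), $\langle\lambda,y\rangle\le4Aw+E\|\lambda\|$. Young's inequality now gives

$$\dot z\le-\tfrac12w^2-\beta z+\beta z_1,\qquad z_1=\frac{64\beta A^2}{R^2}+\frac{4E^2}R, \tag{13}$$

with $\beta z_1/2$ to spare. On $[0,T]$ we have $2\beta z_1\le\dot z_1\le4\beta z_1$ and $z_1\le z_*:=68\beta\varepsilon_0^2$.

**Step 2: the initial fit.** Let $t_0$ be the first time that $z\le z_*$. In case (ii), $t_0=0$.

In case (i), put $\omega=\gamma_0\sqrt{R_0}/8$. The hypothesis gives $z(0)\le\omega^2\varepsilon_0^2/2$. Before time $\min(t_0,1/\beta)$, inequalities (12) and (13) give $w\ge\omega\sqrt z$ and $\dot z\le-w^2/2$. Thus $(\sqrt z)'\le-\omega w/4$, and the integral of $w$ over this period is at most $4\sqrt{z(0)}/\omega\le3\varepsilon_0$.

If $t_0\ge1/\beta$, we would have

$$z(1/\beta)\le z(0)e^{-\omega^2/(2\beta)}\le2\beta z(0)/\omega^2<z_*,$$

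a contradiction. So $t_0<1/\beta$.

**Step 3: the shrinking phase.** After $t_0$, (13) keeps $z\le z_*$. For $Z=\sqrt{z+z_1}$,

$$2Z\dot Z\le-\tfrac12w^2-\beta Z^2+6\beta z_1\le-\sqrt{2\beta}\,wZ+6\beta z_1.$$

Divide by $Z\ge\sqrt{z_1}$ and integrate. Since $(\sqrt{z_1})'\ge\beta\sqrt{z_1}$,

$$\sqrt{2\beta}\int_{t_0}^tw\le2Z(t_0)+6\beta\int_{t_0}^t\sqrt{z_1}\le9\sqrt{z_*}.$$

Together with Step 2, this gives $\int_0^tw\le56\varepsilon_0$. The interval therefore extends to $T$, and

$$\mathcal L(\theta(T))\le z_*R_*+\frac\beta2\left(\sqrt3+\frac14\right)^2R_*\le2\beta R_*.$$

Monotonicity proves the claim for the flow.

**Step 4: discrete time.** In this step, the exponents $C$ do not depend on $\delta$. The initial sublevel set of $\mathcal L_\delta$ lies in a ball of radius $\Pi^C$. On the doubled ball, $|\mathcal L_\delta-\mathcal L|\le\delta\Pi^C$, and $\nabla\mathcal L_\delta$ is bounded by $\Pi^C$ and is $\Pi^C/\delta$-Lipschitz. For small $\delta$, steps of size $\delta^2$ therefore do not increase $\mathcal L_\delta$.

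Define $f$, $\lambda$ and $V$ using the averaged activation. The piecewise linear interpolation of the iterates satisfies

$$\dot\theta=V-\beta\theta+O(\delta\Pi^C),\qquad\langle V,\theta\rangle=2\langle\lambda,f\rangle+O(\delta\Pi^C).$$

On $[0,T]$ we have $R,z_1\ge\Pi^{-C}$. Choose $\delta$ to be a sufficiently small inverse power of $\Pi$. Then the slopes are admissible at $e^{\beta t}u_j/s$, and the errors in $\dot z$ fit within the spare term in (13). They add at most $\varepsilon_0\sqrt{R_0}$ to $\|e^{\beta t}\theta(t)-\theta(0)\|$. Steps 1–3 therefore apply, with $99\varepsilon_0$ in place of $100\varepsilon_0$. Passing to the next iterate and from $\mathcal L_\delta$ to $\mathcal L$ costs at most $\beta R_*$. ∎

### Proof of Lemma 4.2

Put $\zeta_i=y_i-\mathbb E[y_i\mid x_i]$. With high probability, $\langle\zeta,y\rangle\ge c'n$ and $\|\zeta\|^2\le Cn$. Symmetrization and the contraction principle give

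$$\mathbb E\sup_{\|u\|\le1}|\langle\zeta,\sigma(Xu)\rangle|\le4\left(n\,\mathbb E\zeta_1^2\|x_1\|^2\right)^{1/2}\le C\sqrt{nd}.$$

So the supremum is at most $\sqrt{nd}\log d$ with high probability. For $0\le t\le\beta/(\sqrt{nd}\log d)$, every network then satisfies

$$\mathcal L\ge t\langle\zeta,y-f\rangle-\tfrac12t^2\|\zeta\|^2+\beta W\ge c'tn-Ct^2n.$$

Take $t$ to be the minimum of its upper limit and a small constant. ∎

### Proof of Lemma 4.3

Since $q-1$ is even, Fourier inversion in polar coordinates gives

$$\Phi(v)=\int_{S^{q-1}}\psi_\omega(\omega\cdot v)\,d\omega,\qquad 
\psi_\omega(a)=\frac1{2(2\pi)^q}\int_{\mathbb R}t^{q-1}\hat\Phi(t\omega)e^{ita}\,dt.$$

The function $\psi_\omega$ is a real multiple of the $(q-1)$st derivative of the marginal of $\Phi$ along $\omega$. It is therefore smooth and supported in $[-2\sqrt q,2\sqrt q]$. Moreover, $\hat\Phi$ is the average of two translates, by distance $\Omega$, of a fixed Schwartz function. Hence

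$$\int\|\psi_\omega''\|_\infty\,d\omega\le C\int\|\zeta\|^2|\hat\Phi(\zeta)|\,d\zeta\le C\Omega^2.$$

By compact support, $\psi_\omega(a)=\frac12\int\psi_\omega''(t)|a-t|\,dt$, and $\psi_\omega''$ annihilates affine functions. Since $\sigma(a)=\frac{1+\alpha}2a+\frac{1-\alpha}2|a|$, we obtain

$$|z_0|\Phi(z/z_0)=\frac1{1-\alpha}\iint\psi_\omega''(t)\,\sigma(\omega\cdot z-tz_0)\,dt\,d\omega.$$

This mixture of neurons has total weight $O(\Omega^2)$. On a finite set, Carathéodory's theorem replaces it by a finite network. ∎

## D. Proof of the Main Theorems

The bound $\sum_j\|g_j\|^2\le2m$ holds with high probability. Note that $\gamma^{-1}\varepsilon_0^{-2}=O(d^{0.501\tau})$, and that this quantity is a constant in the proportional case.

Choose a comparison network whose objective is at most $\min(2p^*,\|y\|^2/2)$. Let $v$ be its output and $W$ its total weight. Since $|\sigma(z)|\le|z|$, Lemma A.1 gives

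$$\tfrac12\|y-v\|^2+\beta W\le2p^*,\qquad\|v\|\le3\sqrt n\,W,\qquad\|v_{\le k}\|\le1.1\sqrt d\,W. \tag{14}$$

### Proof of Theorem 2.1

By (14),

$$\langle\lambda,v\rangle\le W\left(3\sqrt n\,\|\lambda_{>k}\|+1.1\sqrt d\,\|\lambda\|\right)\le\frac{3W\sqrt{n/d}}\gamma\,N(\lambda).$$

Thus (4) holds with $A=3W\sqrt{n/d}/\gamma$ and $E=\|y-v\|$. The assumptions on $m$ and $s$ imply condition (i) of Proposition 4.1. Gradient descent therefore reaches $C\gamma^{-1}\varepsilon_0^{-2}\sqrt{n/d}\,p^*$. ∎

### Proof of Theorem 2.2

(a) A tied pair computes $a_j[(x\cdot u_j)_+-\frac14(-x\cdot u_j)_+]$. The tied objective is therefore (1) with slope $1/4$ and regularization $5\beta/4$. The preceding proof applies with an arbitrary ReLU comparison network, since it uses only (14).

(b) Condition (ii) of Proposition 4.1 holds. We have

$$\langle\lambda,y\rangle\le\|v\|\,\|\lambda_{>k}\|+\left(\|y-v\|+\|y_{\le k}\|\right)\|\lambda\|.$$

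Also $\|\lambda_{>k}\|\le N(\lambda)/(\gamma\sqrt d)+n^{-2}\|\lambda\|$ and $n^{-2}\|v\|\le2n^{-2}\|y\|\le\|y_{\le k}\|$. So (4) holds with $A=3W\sqrt{n/d}/\gamma$ and $E=\|y-v\|+2\|y_{\le k}\|$. This proves the first assertion.

For the second, either $\|v\|\le\|y\|/2$ or $W\ge\|y\|/(6\sqrt n)$. Hence $p^*\ge c'\min(\|y\|^2,\beta\|y\|/\sqrt n)$. Under the stated conditions,

$$\|y_{\le k}\|^2\le d\|y\|^2/n\le C\sqrt{n/d}\,p^*.\qquad∎$$

### Proof of Theorem 2.3

Put $\ell=\lceil d^{\tau/6}\rceil$ and $J=\lceil\ell\log d\rceil$. Every large $\ell$ arises this way, with $d$ polynomial in $\ell$. Fix an odd $q$ with $n\ell^{-q}\to0$. We build a test for Lemma A.4, with $B$ a sufficiently large constant.

**Construction.** Generate each training pair independently as follows.

1. Draw standard Gaussians $x^0,\dots,x^{q-1}$. Set $j=\lceil J/|x^0|\rceil$ and $\rho=j|x^0|/J$.
2. Draw samples $(z,\phi)$, accepting each with probability $e^{-(\rho^2-1)\|z\|^2/2}$, until one is accepted. Set $x'=\rho z$.
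3. Complete $(x^0,\dots,x^{q-1},x')$ to a vector $x\in\mathbb R^d$ with fresh standard Gaussians. Assign it the label
$$y=|x^0|\cos(2\pi j\phi)\prod_{i=1}^{q-1}\chi(x^i/x^0).$$

The accepted $z$ has law $\mathcal N(0,\rho^{-2}I_\ell)$, so $x$ is exactly standard Gaussian. If $|x^0|\le\log d$, then $1\le\rho\le1+1/\ell$, and the acceptance probability is $\rho^{-\ell}\ge1/e$. Stopping after $d$ attempts per row thus changes the experiment with probability $o(1)$.

**Null case.** The phase $j\phi$ is uniform modulo one and independent of $x$. Lemma 4.2 applies. Since $\beta\le\sqrt{nd}$, with high probability

$$p^*\ge p_{\rm null}:=c'\beta\sqrt{n/d}/\log d.$$

**Planted case.** Modulo one,

$$j\phi=\frac{J\sqrt\ell\;w\cdot x'}{|x^0|}+je.$$

Given $x^0$, this is a centered Gaussian, so $\cos^2(2\pi j\phi)$ has conditional mean at least $1/2$. With high probability, the labels therefore satisfy $\|y\|^2\asymp n$ and $\|y\|_\infty=O(\sqrt{\log d})$.

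Apply Lemma 4.3 with $\Omega=2\pi J\ell^{3/2}$ to the vectors $(x^0,\dots,x^{q-1},w\cdot x'/\ell)$. These are images of the inputs under a linear contraction. We obtain a network on $\mathbb R^d$ of total weight $O(\Omega^2)$, whose output differs from the label for only two reasons.

First, the output has the extra factor $\chi(w\cdot x'/(\ell x^0))$. This matters only if all of $|x^0|,\dots,|x^{q-1}|$ are at most $2|w\cdot x'|/\ell$. That event has probability $O(\ell^{-q})$, so with high probability it occurs in no row.

Second, the noise changes the label by at most $2\pi(J+|x^0|)|e|$. For large $B$, this is at most $d^{-\kappa}$ in every row with high probability. Consequently,

$$p^*\le nd^{-2\kappa}+C\beta\Omega^2=\tilde O(\beta d^{5\tau/6}).$$

**The test.** Run the algorithm, and answer "planted" if its objective is below $p_{\rm null}$. In the null case this happens with probability $o(1)$. In the planted case, with probability at least $1/4-o(1)$, the objective is

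$$\tilde O\left(d^{-\tau/6}\beta\sqrt{n/d}\right)<p_{\rm null}.$$

The test has constant advantage, and Lemma A.4 finishes the proof. ∎

### Proof of Corollary 2.4

With high probability $\|y\|_\infty\le\log d$. Then

$$\langle\lambda,y\rangle\le\log d\left(\sqrt n\,\|\lambda_{>k}\|+\sqrt d\,\|\lambda\|\right),$$

so (4) holds with $A=\sqrt{n/d}\,\log d/\gamma$ and $E=0$. It also holds with $A=0$ and $E=\|y\|$. By Proposition 4.1, gradient descent reaches

$$\tilde O(\gamma^{-1}\varepsilon_0^{-2})\min\left\{n,\ \beta\sqrt{n/d}\right\}.$$

By Lemma 4.2, this is at most $d^\tau p^*$. ∎
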